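# Provisional Marks for Online Outlier-Robust PCA: O(k) Dimensions and z Marks, Given an Error Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Online outlier-robust PCA (ORPCA) asks for a low-dimensional embedding of a stream in which up to $z$ points are arbitrary. Existing guarantees lose data-dependent logarithmic factors in both the dimension and the number of points marked as outliers. We remove these factors when marks are *provisional*: a marked point may be embedded later, but every embedding is final. Given an upper bound $\xi$ on the optimal rank-$k$ error $\mathrm{OPT}_k$, a deterministic one-pass algorithm keeps at most $z$ points marked. It embeds all other points in $k\cdot\mathrm{poly}(1/\epsilon)$ dimensions with error $\mathrm{OPT}_k+\epsilon\xi$, in time exponential in $z$. A polynomial-time variant needs no bound $\xi$. It uses $(1+\delta)z$ marks and $O(k/\delta)$ dimensions, and has error $O(\mathrm{OPT}_k/\delta)$ up to an arbitrarily small additive term. For deterministic algorithms with $z$ marks and $k\ge3$, we also prove that the dimension must grow at least logarithmically in $z$ if marks are final or if $\xi$ is withheld.

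## 1. Introduction

PCA replaces high-dimensional points by short vectors with nearly the same geometry. In the batch setting, $z$ outliers are only a computational obstacle: one can discard the worst $z$ points and embed the rest in $k$ dimensions. We ask how much of this guarantee survives when points arrive one at a time and embeddings cannot be revised.

**Robust PCA.** Convex programs recover the inlier subspace under incoherence conditions (Xu et al., 2012). For worst-case data, Bhaskara & Kumar (2018) obtain error $(1+\epsilon)\mathrm{OPT}_k$ in polynomial time, with $(1+\delta)z$ discarded points and dimension $O(k\epsilon^{-6}(\log(n/z)+1/\delta))$. They also show, under complexity assumptions, that efficient algorithms need such slack. Deshpande & Pratap (2021) treat other loss functions.

**Online PCA.** Boutsidis et al. (2015) introduced the model in which embeddings are irrevocable and the data are reconstructed by an isometry chosen at the end. Their error is additive. Karnin & Liberty (2015) give spectral bounds. Bhaskara et al. (2019) and Braverman et al. (2020) obtain multiplicative error, with dimensions that involve logarithms of a condition number. These algorithms do not handle outliers.

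**Online Robust PCA.** Feng et al. (2013) and Diakonikolas et al. (2023) estimate principal components from contaminated streams under distributional assumptions. The closest work to ours is Zhu & Shen (2022), who study worst-case streams. With $\gamma=\|A_{\rm in}\|_F^2/\xi$, their one-pass algorithm uses $O(k\log^2\gamma)$ dimensions, marks $O(z\log^2\gamma)$ points and has error $O(\xi\log\gamma)$. With a second pass they reach $\mathrm{OPT}_k+\epsilon\xi$. They ask whether the overheads in $k$ and $z$ can be reduced, pointing to $(1+\delta)z$ marks as a target, and whether the dependence on $\xi$ is fundamental.

### 1.1. Main results

The points are the columns $A_1,\dots,A_n$ of $A\in\mathbb R^{d\times n}$.

**Assumption 1 (one pass, provisional marks).** Each arriving point joins the marked set $M$. Before the next arrival, the algorithm may *release* any points of $M$. A released point $A_i$ leaves $M$ for good and receives a final embedding $Y_i\in\mathbb R^r$. The size of $M$ is measured after these releases.

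**Assumption 2.** The columns split into inliers $A_{\rm in}$ and at most $z$ arbitrary outliers, where $z\ge1$. The order is arbitrary. We write $\mathrm{OPT}_k=\|A_{\rm in}-\mathrm{SVD}_k(A_{\rm in})\|_F^2$.

Assumption 1 relaxes the one-pass model of Zhu & Shen, in which a point can be released only on arrival. It is more restrictive than allowing a second pass, because at every moment all points outside $M$ already have their final embeddings. For a set $R$ of released points, let

$$\mathrm{err}(R)=\min_{\Phi\in\mathbb R^{d\times r},\ \Phi^T\Phi=I}\ \sum_{i\in R}\|A_i-\Phi Y_i\|^2 .$$

We assume $r\le d$, since otherwise the points themselves can be output.

**Theorem 1.** *Suppose Assumptions 1 and 2 hold, $\epsilon\in(0,1/2]$, and a positive bound $\xi\ge\mathrm{OPT}_k$ is given. There is a deterministic algorithm with $r=O(k\epsilon^{-5}\log(1/\epsilon))$ such that, after every arrival, the set $R$ of all released points satisfies*

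$$|M|\le z,\qquad \mathrm{err}(R)\le \mathrm{OPT}_k+\epsilon\xi .$$

*The algorithm takes time exponential in $z$, and it works over the reals, integrating an explicit differential equation for each released point.*

The number of marks has no overhead, and the dimension is independent of $n$, $d$, $z$ and $\gamma$. For fixed $\epsilon$ it is $O(k)$, the same order as in the batch setting. The error also counts any outliers that were released, whereas Zhu & Shen count only unmarked inliers. Given the hardness results of Bhaskara & Kumar, polynomial time should not be expected with exactly $z$ marks.

A few extra marks remove both the exponential time and the need for $\xi$.

**Theorem 2.** *Suppose Assumptions 1 and 2 hold, and let $\delta\in(0,1]$ and $\xi_0>0$ be arbitrary. There is a deterministic algorithm with $r=\lceil 12k/\delta\rceil$ such that, after every arrival,*

$$|M|\le(1+\delta)z,\qquad \mathrm{err}(R)\le 96(\mathrm{OPT}_k+\xi_0)/\delta .$$

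*It uses a number of arithmetic operations and SVDs polynomial in $n,d,z,1/\delta$ and $\log(2+\|A\|_F^2/\xi_0)$.*

For deterministic algorithms, Theorem 1 needs both provisional marks and the bound $\xi$. This holds even if only unmarked inliers are charged.

**Theorem 3.** *Let $k\ge3$, let $d$ be sufficiently large, and let $\alpha$ be any finite function of $k,z,r$. Consider a deterministic algorithm, with error measured on the unmarked inliers.*

*(a) Suppose marks are final, and let $C\ge1$ be an integer. If $|M|\le Cz$ and the error is at most $\alpha$ whenever $\mathrm{OPT}_k\le1$, then*
$$r>\frac{\log(z/4)}{\log(2C+1)}-2 .$$

*(b) Suppose marks are provisional, and let $s\ge0$. If $|M|\le z+s$ and the error is at most $\alpha(\mathrm{OPT}_k+1)$ on all inputs, then*
$$r=\Omega\Big(k\log\frac{z}{s+k^2}\Big),$$
*provided $z/(s+k^2)$ exceeds an absolute constant.*

*Table 1.* Comparison with earlier guarantees. Constant factors in the dimension are omitted.

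| Work | Access | Dimension | Marks | Error |
|---|---|---|---|---|
| Bhaskara & Kumar | batch | $k\epsilon^{-6}(\log\frac nz+\frac1\delta)$ | $(1+\delta)z$ | $(1+\epsilon)\mathrm{OPT}_k$ |
| Zhu & Shen | one pass, final marks | $k\log^2\gamma$ | $O(z\log^2\gamma)$ | $O(\xi\log\gamma)$ |
| Zhu & Shen | two passes | $k\epsilon^{-2}\log^4\gamma$ | $O(z\log^2\gamma)$ | $\mathrm{OPT}_k+\epsilon\xi$ |
| Theorem 1 (exponential time) | one pass, provisional marks | $k\epsilon^{-5}\log\frac1\epsilon$ | $z$ | $\mathrm{OPT}_k+\epsilon\xi$ |
| Theorem 2 | one pass, provisional marks | $k/\delta$ | $(1+\delta)z$ | $O((\mathrm{OPT}_k+\xi_0)/\delta)$ |

### 1.2. Overview of main techniques

**1) Capping leverage.** We give each point a weight that keeps its ridge leverage score (Cohen et al., 2017) below a threshold, and let it pass when the weight reaches one. This is the reweighting idea of Cohen et al. (2015), run with increasing weights. Few inliers can be held back *at one time*, however many are held back over the whole stream. This removes the dependence on $\gamma$.

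**2) Two filters in series.** When more than $z$ points are held back, most outliers must be among them, so we can raise the threshold and start a new phase. Paying for each phase separately would cost a factor $\log z$ in the dimension. We therefore send the points that pass through a second filter. Either few outliers reach it, and the costs of the phases form a geometric series, or many held points have small effective dimension. In the second case we clear those points together, which frees enough room for the rest of the stream.

**3) Releasing the cheapest point.** We release a point only when forced, and choose the cleared point with the smallest residual. Comparing distributions of residuals then charges the released outliers to inliers and gives leading constant one.

**4) A moving frame.** The released points go to an outlier-free encoder whose frame rotates over time. We prove the two encoder bounds that we need. The first combines a flow of the kind used in subspace tracking (Yang, 1995) with the rule of Boutsidis et al. for opening directions. The second is built on Frequent Directions (Liberty, 2013; Ghashami et al., 2016).

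### 1.3. Notations

We identify points with their indices. The sets $\mathcal I$ and $\mathcal O$ are the inliers and outliers of the whole stream. Let $V^*$ be an optimal $k$-dimensional subspace for the inliers, and put $\rho_i=\mathrm{dist}^2(A_i,V^*)$, so that $\sum_{i\in\mathcal I}\rho_i=\mathrm{OPT}_k$. We write $\Pi_W$ for the orthogonal projection onto $W$, and $a_+=\max\{a,0\}$.

For $S\succeq0$, define the *score* and the *effective dimension*

$$s(x\mid S)=x^T(I+S)^{-1}x,\qquad D(S)=\operatorname{tr}S(I+S)^{-1}.$$

The score is a soft version of the squared residual norm. It can only decrease as $S$ increases in the semidefinite order.

### 1.4. Roadmap

Section 2 gives the algorithms. Section 3 states the main lemmas and derives Theorems 1 and 2, and Section 4 concludes. The appendices prove the lemmas and Theorem 3.

## 2. Main Algorithms

### 2.1. The marking rule

We take $\epsilon\le1/4$ and rescale the points so that

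$$\xi=k\epsilon^{-2}\ln(1/\epsilon)\ge 3k. \tag{1}$$

**Definition 4 (filter).** A filter keeps weights $w_i\in[0,1]$, initially zero, and a matrix $S\succeq\sum_iw_iA_iA_i^T$. Raising $w_i$ by $\Delta$ adds $\Delta A_iA_i^T$ to $S$. The *load* of $i$ is $w_i\,s(A_i\mid S)$, and $i$ has *passed* if $w_i=1$.

To *update* the filter on an input set at threshold $\theta$, repeat the following while possible. Pick an input point with $w_i<1$ and load less than $\theta$. Raise $w_i$ until it equals one or the load equals $(1+\epsilon)\theta$.

Algorithm 1 runs in phases $j=0,1,\dots$, with

$$m_j=z(1+\epsilon)^{-j},\qquad \theta_j=2\xi/m_j .$$

Each phase has a new *first filter*, with matrix $T_j$, whose input consists of the points that arrive during that phase. The *candidate set* $C_j$ consists of the points that pass it, together with a set $G_j$ of points recalled from earlier phases.

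A single *second filter*, with matrix $\Sigma$, keeps its weights throughout the run. Its input in phase $j$ is $C_j$. A point is *cleared* once it passes the second filter, and $U$ denotes the points that have arrived and are not cleared. Only cleared points are released, so $U\subseteq M$.

**Algorithm 1** Online ORPCA with $z$ marks

```
Require: k, z, ε, ξ.
 1: j ← 0; Σ ← 0; T_0 ← 0; G_0, C_0, M ← ∅.
 2: while a point A_t arrives do
 3:   Add t to M and to the input of the current first filter.
 4:   Update the first filter at θ_j; add the points that pass to C_j.
 5:   Update the second filter on C_j at θ_j.
 6:   while |U| > z do
 7:     j ← j+1; G_j ← ∅; start a first filter with no input and T_j ← 0.
 8:     while |G_j| < 3m_j and some k-dimensional subspace W satisfies
              sum over i in U\G_j of (θ_j − dist²(A_i,W))_+ > k   do
 9:       Add to G_j the points of U\G_j with dist²(A_i,W) < θ_j,
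              stopping early if |G_j| reaches ⌈3m_j⌉.
10:       T_j ← T_j + Λ·Π_W, with Λ so large that s(A_i|T_j) ≤ θ_j
              for the points just added.
11:     C_j ← G_j.
12:     if |C_h ∩ U| ≥ 3m_j for some h ≤ j then
13:       For one such h, add T_h to Σ, and raise the second-filter
              weight of every point of C_h to 1.
14:     Update the second filter on C_j at θ_j.
15:   if |M| > z then
16:     Release the i in M\U with least s(A_i|Σ); embed it by Algorithm 2.
```

Step 10 is possible because $s(x\mid\Lambda\Pi_W)\to\mathrm{dist}^2(x,W)$ as $\Lambda\to\infty$. A subspace as in Step 8 exists exactly when some $Q\subseteq U\setminus G_j$ has rank-$k$ error less than $\theta_j|Q|-k$. It can therefore be found with at most $2^{z+1}$ SVDs. This is the only exponential step.

We call a phase a *bulk phase* if it executes Step 13.

### 2.2. The encoder

Algorithm 2 has a parameter $\lambda>0$. It keeps a matrix $\Phi\in\mathbb R^{d\times N}$ with orthonormal columns, a matrix $S\succeq\lambda I_N$, and a residual covariance $Z\in\mathbb R^{d\times d}$. Initially $N=0$ and $Z=0$.

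**Algorithm 2** Embedding a released point $x$

1. For one unit of time, with $h=\Phi^Tx$ and $e=x-\Phi h$, run
$$\dot\Phi=eh^TS^{-1},\qquad \dot S=hh^T,\qquad \dot Z=ee^T. \tag{2}$$
2. Whenever during this time a unit vector $u$ has $\Phi^Tu=0$ and $u^TZu=\lambda$, open a coordinate: set $\Phi\leftarrow[\Phi,u]$ and $S\leftarrow\mathrm{diag}(S,\lambda)$.
3. Output the average of $h$ over this unit of time. Coordinates not yet open count as zero.

### 2.3. Removing the dependence on $\xi$

**Algorithm 3** uses a single filter whose input is all points seen so far. Its threshold is $\theta=2k/(\delta z)$, and it takes $\epsilon=1$ in Definition 4. Loads are now $w_iA_i^T(\mu I+S)^{-1}A_i$, where initially $\mu=\xi_0/k$. The filter is updated after each arrival, and points are released as they pass. While more than $(1+\delta)z$ points remain marked, we double $\mu$ and update again.

Its encoder keeps $B\in\mathbb R^{d\times(r-1)}$ and $B'\in\mathbb R^{r\times(r-1)}$, initially zero, with equal Gram matrices. It handles a released point $x$ as follows.

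1. Output $y\in\mathbb R^r$ such that $[B,x]$ and $[B',y]$ have equal Gram matrices. Such a $y$ exists because $[B,x]$ has rank at most $r$.
2. Multiply both matrices on the right by the same orthogonal matrix, so that their columns become orthogonal, with squared norms $\sigma_1\ge\dots\ge\sigma_r$.
3. In both matrices, shrink column $j$ to squared norm $\sigma_j-\sigma_r$ and delete the last column. The results are the new $B$ and $B'$.

## 3. Performance Guarantee

The assumptions pass to prefixes of the stream, and the algorithms do not know $n$. It therefore suffices to bound the error at the end.

### 3.1. Exactly $z$ marks

The analysis uses the low rank of the inliers mainly through the following inequality.

**Lemma 5.** *If $u_i\ge0$ and $S\succeq\sum_{i\in\mathcal I}u_iA_iA_i^T$, then*
$$\sum_{i\in\mathcal I}u_i\,s(A_i\mid S)\le k+\sum_{i\in\mathcal I}u_i\rho_i .$$

**Lemma 6.** *An update of a filter terminates. A point whose weight was last raised in an update at threshold $\theta$ has load at most $(1+\epsilon)\theta$. After an update at threshold $\theta$, the input inliers that have not passed satisfy $\sum_i(\theta-\rho_i)_+\le k$.*

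The next lemma shows that a phase ends only when most outliers are already held back.

**Lemma 7.** *Algorithm 1 has the following properties.*

*(a) A bulk phase never ends.*

*(b) When phase $j$ ends, at most $m_j-1$ outliers are cleared or have yet to arrive.*

*(c) Whenever Step 15 is reached in phase $j$,*
$$\sum_{i\in U\cap\mathcal I}\Big(\frac{\theta_j}{1+\epsilon}-\rho_i\Big)_+\le5k .$$

By (b), a phase with $m_j<1$ cannot end. So the loop in Step 6 terminates, and there is a last phase $J=O(1+\epsilon^{-1}\log z)$. In Step 16 we have $|U|\le z<|M|$, so there is a point to release.

**Lemma 8.** *At the end, $D(\Sigma)=O(\xi/\epsilon)$, and at most $14m_J$ outliers are cleared.*

**Lemma 9.** *At the end, $\sum_{i\in R}s(A_i\mid\Sigma)\le\mathrm{OPT}_k+O(\epsilon\xi)$.*

Thus the released points have small residuals with respect to a matrix of small effective dimension. The encoder competes with every such matrix without knowing it.

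**Lemma 10.** *Run Algorithm 2 on any sequence $(x_t)$. For $0\preceq P\preceq I$, put $\tau=\sum_tx_t^T(I-P)x_t$ and*
$$F=\big(\sqrt\tau+2\sqrt{\lambda\operatorname{tr}P}\big)^2 .$$
*Then the error is at most $F$, and at most $6F/\lambda$ coordinates are opened.*

*Proof of Theorem 1.* Steps 15 and 16 keep $|M|\le z$. Run Algorithm 2 with $\lambda=\epsilon^3$, and apply Lemma 10 with $P=\Sigma(I+\Sigma)^{-1}$ for the final $\Sigma$. Lemma 9 gives $\tau\le\mathrm{OPT}_k+O(\epsilon\xi)$, and Lemma 8 gives $\lambda\operatorname{tr}P=O(\epsilon^2\xi)$. Since $\mathrm{OPT}_k\le\xi$, we obtain $F\le\mathrm{OPT}_k+O(\epsilon\xi)$.

By (1), the number of coordinates is $O(\xi/\epsilon^3)=O(k\epsilon^{-5}\log(1/\epsilon))$. All implied constants are absolute, so $r$ can be fixed in advance. Dividing $\epsilon$ by a suitable constant completes the proof. □

### 3.2. Polynomial time without $\xi$

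**Lemma 11.** *With $P$ and $\tau$ as in Lemma 10 and $\operatorname{tr}P<r$, the encoder of Algorithm 3 has error at most $4r\tau/(r-\operatorname{tr}P)$.*

*Proof of Theorem 2.* Doubling $\mu$ only lowers loads, so all loads remain at most $2\theta$. By Lemma 5, applied after rescaling, the inliers have total load at most $k+\mathrm{OPT}_k/\mu$.

When $\mu$ is doubled, more than $\delta z$ inliers have load at least $\theta$. Hence $2k<k+\mathrm{OPT}_k/\mu$, that is, $\mu<\mathrm{OPT}_k/k$. So the doubling stops, the bound on $|M|$ holds, and
$$\mu\le\mu^*:=\max\{\xi_0,2\,\mathrm{OPT}_k\}/k .$$

Let $P=S(\mu^*I+S)^{-1}$ for the final filter matrix $S$. Its trace is the sum of the loads computed with $\mu^*$, so
$$\operatorname{tr}P\le k+k/2+2\theta z\le6k/\delta\le r/2 .$$
Released points have weight one, so $\tau\le\mu^*\operatorname{tr}P$. Lemma 11 now bounds the error by $8\tau\le96(\mathrm{OPT}_k+\xi_0)/\delta$.

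The first raise of $w_i$ brings it to at least $\min\{1,\theta\xi_0/(k\|A_i\|^2)\}$. Each later raise doubles it or brings it to one. Together with $\mu\le\mu^*$, this gives the running time. □

## 4. Conclusion and Future Work

With provisional marks and a bound on the optimal error, one pass suffices to approach the batch guarantee for ORPCA: $z$ marks, dimension linear in $k$, and error $\mathrm{OPT}_k+\epsilon\xi$. For deterministic algorithms with $k\ge3$, neither condition can be dropped.

Three questions remain. First, the dependence on $\epsilon$ in Theorem 1 has not been optimized. Second, Theorem 3(b) and Theorem 2 leave a gap between $k\log(1/\delta)$ and $k/\delta$ when $\xi$ is unknown and $z$ is large. Third, our algorithms may hold an individual inlier for a long time. We do not know whether a dimension independent of $z$ and $\gamma$ is possible when every point is embedded on arrival and $O(z)$ points are discarded in hindsight.

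## A. Omitted Proofs for the Marking Rule

*Proof of Lemma 5.* Put $H=\sum_{i\in\mathcal I}u_iA_iA_i^T$. The left side equals $\operatorname{tr}H(I+S)^{-1}$, which is at most $D(H)$. The $k$ largest eigenvalues of $H$ contribute at most $k$ to $D(H)$. The others contribute at most their sum, which is at most $\operatorname{tr}(I-\Pi_{V^*})H=\sum_iu_i\rho_i$. □

*Proof of Lemma 6.* Scores never increase. A raise takes the load from below $\theta$ to $(1+\epsilon)\theta$, unless the weight reaches one first. So each raise of a positive weight multiplies it by at least $1+\epsilon$ or makes the point pass, and the update terminates. The load of a point cannot increase while its weight is fixed, which gives the second claim.

For the third claim, let $Q$ be the input inliers that have not passed and have $\rho_i<\theta$. Each has load at least $\theta$. Lemma 5, with $u_i=w_i$ on $Q$ and zero elsewhere, gives $\theta|Q|\le k+\sum_{i\in Q}\rho_i$. □

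*Proof of Lemma 7.* Consider any time at which the condition of Step 6 is tested in phase $j$. An uncleared inlier is of one of three types:

1. it arrived before phase $j$ and is not in $G_j$;
2. it arrived in phase $j$ and has not passed the first filter;
3. it lies in $C_j$ and has not passed the second filter.

By Lemma 6, types 2 and 3 each contribute at most $k$ to $\sum_i(\theta_j-\rho_i)_+$.

Suppose phase $j$ is not a bulk phase. If $j=0$, type 1 is empty. If $j\ge1$, then $|G_j|<3m_j$, since otherwise Step 12 would succeed with $h=j$. So the loop in Step 8 stopped because no subspace qualified. In particular $V^*$ did not qualify, and type 1 contributes at most $k$. Therefore

$$\sum_{i\in U\cap\mathcal I}(\theta_j-\rho_i)_+\le3k. \tag{3}$$

By (1), any set of inliers satisfying this inequality has size at most $(\xi+3k)/\theta_j\le m_j$.

If this phase ends, then $|U|=z+1$, so $U$ contains at least $z+1-m_j$ outliers. At most $m_j-1$ outliers lie outside $U$. This proves (b) and (c) for phases that are not bulk phases.

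Now let $j\ge1$ be the first bulk phase. After Step 13 we have $|U|\le z+1-3m_j$. By (b) for phase $j-1$, at most $m_{j-1}-1\le2m_j-1$ outliers arrive later. Uncleared inliers that arrive later are of type 2 or 3, so at each test there are at most $m_j$ of them. Hence $|U|\le z$ at every later test. This proves (a), and so also (b).

It remains to prove (c) in the bulk phase. Apply (3), at the end of phase $j-1$, to the inliers that arrived before phase $j$. The later inliers contribute at most $2k$. □

*Proof of Lemma 8.* **Counting outliers.** For $h\ge1$, Lemma 7(b) shows that the number of outliers that lie in $G_h$ or arrive during phase $h$ is at most

$$\lceil3m_h\rceil+m_{h-1}-1\le5m_h. \tag{4}$$

The bound $5m_h$ also holds for $h=0$, since $m_0=z$. In particular, $o_h:=|C_h\cap\mathcal O|\le5m_h$.

For $h\le J-2$ there is a better bound. Phase $J-1$ ended, so it was not a bulk phase. Thus $|C_h\cap U|<3m_{J-1}$ at its start, by which time $C_h$ was fixed. By Lemma 7(b), fewer than $m_{J-1}$ outliers were cleared even at its end. Hence

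$$o_h\le4m_{J-1}\qquad(h\le J-2). \tag{5}$$

Using $\theta_hm_h=2\xi$, with (4) for the last two phases and (5) for the others, we get

$$\sum_{h\le J}\theta_ho_h\le20\xi+8\xi\sum_{i\ge1}(1+\epsilon)^{-i}=20\xi+8\xi/\epsilon. \tag{6}$$

**The first filters.** Each iteration of Step 8, except possibly the last, adds more than $k/\theta_h$ points to $G_h$. So there are at most $1+6\xi/k$ iterations, and the sum of the matrices added in Step 10 has rank at most $k+6\xi$.

Now $D(T_h)$ is at most this rank plus the sum of the loads. The inliers have total load at most $k+\xi$ by Lemma 5. The outliers have total load at most $5m_h(1+\epsilon)\theta_h$ by (4) and Lemma 6. Thus $D(T_h)=O(\xi)$ at all times.

**The second filter.** Every $i\in C_h$ satisfies $s(A_i\mid T_h)\le(1+\epsilon)\theta_h$, by Step 10 or Lemma 6. It follows that every point with positive weight in the second filter has load at most $(1+\epsilon)\theta_h$ for some $h$ with $i\in C_h$. This holds whether its weight was last raised in an update or in Step 13.

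By Lemma 7(a), Step 13 runs at most once, and the matrix $T_h$ that it adds contributes at most $D(T_h)$ to $D(\Sigma)$. Lemma 5 and (6) therefore give

$$D(\Sigma)\le O(\xi)+(k+\xi)+(1+\epsilon)\sum_{h\le J}\theta_ho_h=O(\xi/\epsilon).$$

**Cleared outliers.** If $J=0$, there are at most $z=m_0$. Otherwise at most $m_{J-1}$ are cleared before phase $J$. Those cleared in phase $J$ lie in $C_J$ or in the set $C_h$ of Step 13. By (4) and (5), each of these sets has at most $5m_{J-1}$ outliers. The total is at most $11m_{J-1}\le14m_J$. □

*Proof of Lemma 9.* Let $c_i=s(A_i\mid\Sigma)$ for the final $\Sigma$. By the preceding proof, every cleared point has score at most $(1+\epsilon)\theta_j$ during phase $j$. In particular, $c_i\le b:=(1+\epsilon)\theta_J$ for $i\in R$. Put

$$a_0=\epsilon b,\qquad \beta=\frac{1-\epsilon}{(1+\epsilon)^2},$$

and define $N(a)=|\{i\in R:c_i>a\}|$ and $N^*(a)=|\{i\in\mathcal I:\rho_i>a\}|$. We claim that, for all $a>0$,

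$$N(a)\le N^*(\beta a)+\frac{10k}{\epsilon a}. \tag{7}$$

Assume $N(a)\ge1$. Consider the last release of a point $p$ with $c_p>a$, and let $j$ be its phase. Let $Q$ consist of the $N(a)$ points counted by $N(a)$ and the $z$ points that remain marked just after this release. Then $Q$ contains at least $N(a)$ inliers.

Scores at that moment are at least the final scores, and $p$ had the least score among the cleared marked points. So every cleared point of $Q$ has score greater than $a$ at that moment. Also $a<(1+\epsilon)\theta_j$, because $p$ is cleared. Thus $a':=a/(1+\epsilon)^2$ is less than $\theta_j/(1+\epsilon)$.

Apply Lemma 5, with unit weights, to the cleared inliers of $Q$ with $\rho_i<a'$. Apply Lemma 7(c) to the uncleared inliers. Together they give

$$\sum_{i\in Q\cap\mathcal I}(a'-\rho_i)_+\le6k .$$

So at most $6k/(\epsilon a')\le10k/(\epsilon a)$ inliers of $Q$ have $\rho_i\le(1-\epsilon)a'=\beta a$. This proves (7).

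Integrating (7) over $[a_0,b]$ yields

$$\sum_{i\in R}(c_i-a_0)_+\le\sum_{i\in\mathcal I}(\rho_i/\beta-a_0)_++\frac{10k}{\epsilon}\ln\frac1\epsilon. \tag{8}$$

For the part below $a_0$, apply Lemma 5 to the released inliers with $\rho_i<a_0$, and charge $a_0$ to every other released point. Since $\beta\le1$, Lemma 8 gives

$$\sum_{i\in R}\min\{c_i,a_0\}\le k+\sum_{i\in\mathcal I}\min\{\rho_i/\beta,a_0\}+14m_Ja_0. \tag{9}$$

Adding (8) and (9), we obtain

$$\sum_{i\in R}c_i\le\frac{\mathrm{OPT}_k}{\beta}+k+\frac{10k}{\epsilon}\ln\frac1\epsilon+28\epsilon(1+\epsilon)\xi .$$

By (1) and $\mathrm{OPT}_k\le\xi$, the right side is $\mathrm{OPT}_k+O(\epsilon\xi)$. □

## B. Omitted Proofs for the Encoders

*Proof of Lemma 10.* Since $\Phi^Te=0$, the flow (2) preserves $\Phi^T\Phi=I$. It also preserves $S\succeq\lambda I$, so the solution exists between openings, and there are at most $d$ openings.

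By continuity and the opening rule, $u^TZu\le\lambda$ for every unit vector $u$ with $\Phi^Tu=0$. The derivative of $\|Z\|_F^2$ is therefore $2e^TZe\le2\lambda\|e\|^2$, while the derivative of $\operatorname{tr}Z$ is $\|e\|^2$. Hence

$$\|Z\|_F^2\le2\lambda\operatorname{tr}Z. \tag{10}$$

Let $u_1,\dots,u_N$ be the vectors appended so far, and let $b_1,\dots,b_N$ be the standard basis of $\mathbb R^N$. Integrals below run over all elapsed time, with $h$ padded by zeros. By (2), the derivative of $\Phi S$ is $xh^T$, and the derivative of $\Phi S\Phi^T$ is $xx^T-ee^T$. Accounting for the openings, we get

$$H:=\int xx^T+\lambda\sum_ju_ju_j^T=\Phi S\Phi^T+Z, \tag{11}$$

$$\Phi S=\int xh^T+\lambda\sum_ju_jb_j^T,\qquad \operatorname{tr}S=\int\|h\|^2+\lambda N. \tag{12}$$

**The error.** Let $\Phi$ now be the final frame. Expanding squares and using (11) and (12),

$$\int\|x-\Phi h\|^2+\lambda\sum_j\|u_j-\Phi b_j\|^2=\operatorname{tr}H+\operatorname{tr}S-2\operatorname{tr}S=\operatorname{tr}Z .$$

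Each output is an average of $h$, so by convexity the error under $\Phi$ is at most $\operatorname{tr}Z$. If $N<r$, extend $\Phi$ by any further orthonormal columns.

**The trace of $Z$.** Write $q=\operatorname{tr}P$. We have $\operatorname{tr}(I-P)H\le\tau+\lambda N$. Since $S\succeq\lambda I$, we also have $\operatorname{tr}(I-P)\Phi S\Phi^T\ge\lambda(N-q)$. So (11) gives $\operatorname{tr}(I-P)Z\le\tau+\lambda q$.

By (10) and $\|P\|_F^2\le q$, we have $\operatorname{tr}PZ\le\sqrt{2\lambda q\operatorname{tr}Z}$. Therefore

$$\operatorname{tr}Z\le\tau+\lambda q+\sqrt{2\lambda q\operatorname{tr}Z}.$$

Solving this quadratic inequality gives $\sqrt{\operatorname{tr}Z}\le\sqrt\tau+2\sqrt{\lambda q}$, that is, $\operatorname{tr}Z\le F$.

**The dimension.** Just before $u_j$ is appended, (11) gives $u_j^THu_j=u_j^TZu_j=\lambda$. Hence $\sum_{i<j}\langle u_i,u_j\rangle^2\le1$, and so $\|\sum_ju_ju_j^T\|_F^2\le3N$. Since $Z$ only increases, (10) gives

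$$\lambda N\le\operatorname{tr}\Big(Z\sum_ju_ju_j^T\Big)\le\sqrt{6\lambda N\operatorname{tr}Z}.$$

Thus $N\le6F/\lambda$. □

*Proof of Lemma 11.* Let $\eta_t$ be the value of $\sigma_r$ at step $t$. View the shrinking of a nonzero column $v$ as splitting it into a kept column $\sqrt{1-\eta_t/\sigma_j}\,v$ and a discarded column $\sqrt{\eta_t/\sigma_j}\,v$. A zero column splits into two zero columns. Let $E_t$ and $E'_t$ collect the discarded columns on the two sides. Each has $r$ orthogonal columns of squared norm $\eta_t$.

The rotation and the splitting multiply both $[B,x]$ and $[B',y]$ on the right by the same matrix with orthonormal rows. So, for the final $B,B'$ and every $\Phi$,

$$\sum_tx_tx_t^T=BB^T+\sum_tE_tE_t^T,$$

$$\sum_t\|x_t-\Phi y_t\|^2=\|B-\Phi B'\|_F^2+\sum_t\|E_t-\Phi E_t'\|_F^2 .$$

The Gram matrices of $B$ and $B'$ agree, so some isometry satisfies $\Phi B'=B$. By the second identity, its error is at most $4r\sum_t\eta_t$. Since $E_tE_t^T\preceq\eta_tI$ has trace $r\eta_t$, the first identity gives $\tau\ge(r-\operatorname{tr}P)\sum_t\eta_t$. □

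## C. Omitted Proofs for Tightness

Both parts of Theorem 3 use two facts.

- If two points belong to a set with error at most $E$, their embeddings preserve their distance up to an additive $2\sqrt E$.
- There is $\kappa_r>0$ such that no $r+2$ points of $\mathbb R^r$ have all pairwise distances within a factor $1\pm\kappa_r$ of one positive number. This follows by compactness, because $r+2$ equidistant points are affinely independent.

The algorithm does not see the partition into inliers and outliers. Its guarantee must therefore hold for every admissible partition of the same stream.

*Proof of Theorem 3(a).* Put $q_j=(2C+1)^j$, and suppose that $4q_{r+2}\le z$. Fix orthonormal vectors $e_1,\dots,e_{r+2}$. The adversary keeps a vector $v\ne0$ such that the points declared to be inliers have total squared distance less than one from the line through $v$.

In each round it chooses $\eta>0$ so small that the same holds for every $v_j=v+\eta e_j$. It then chooses $K$ with $\kappa_r\sqrt2K\eta>2\sqrt\alpha$. For $j=1,\dots,r+2$, it sends copies of $Kv_j$ until one of the following happens.

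- A copy is left unmarked. All these copies are declared outliers, and the adversary moves to $j+1$.
- A total of $q_j$ copies have been marked. They are declared inliers, $v$ is replaced by $v_j$, and the round is *completed*.

A round completed at index $j$ creates at least $q_j$ marks and at most $\sum_{i<j}q_i\le q_j/(2C)$ outliers. If the stream is admissible at the start of a round, there are at most $Cz$ marks, and hence at most $z/2$ outliers. The round sends at most $2q_{r+2}\le z/2$ points. By induction, the stream is always admissible.

The number of marks is bounded, so some round is not completed. That round leaves $r+2$ unmarked points at pairwise distance $\sqrt2K\eta$. Since $k\ge3$, any two of them can be added to the declared inliers while keeping $\mathrm{OPT}_k<1$. All their distances are therefore preserved up to $2\sqrt\alpha$, which contradicts the second fact. Hence $4q_{r+2}>z$, which is the claim. □

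*Proof of Theorem 3(b).* Put

$$k'=k-2,\qquad g=\lceil(s+(r+1)^2)/k'\rceil,\qquad n_j=4^jk'g,\qquad Q=\frac z{s+k^2}.$$

If $r+1\ge kQ^{1/4}$, the claim holds. Otherwise $k'g\le2(s+k^2)\sqrt Q$. Let $L$ be the largest integer with $2n_L\le z$. Then $4^L>\sqrt Q/16$, so $L=\Omega(\log Q)$ when $Q$ is large.

For $1\le j\le L$, level $j$ consists of $k'$ clusters of $4^jg$ points each. A point of level $j$ has the form $Kf+\nu_je$, where $f$ is a basis vector used only by its cluster and $e$ is a basis vector used only by that point. A *filler* is a one-point cluster $Kf$ with a new basis vector $f$.

Choose $1\le\nu_1\ll\dots\ll\nu_L\ll K$, each sufficiently large in terms of the previous ones and of $\alpha,z,r$. The stream consists of all levels, which together have at most $z$ points, followed by fillers.

Consider time $z+n_j$. Level $j$, together with any two points, is an admissible inlier set with $\mathrm{OPT}_k\le n_j\nu_j^2$. So all distances between released points are preserved up to $2\sqrt{\alpha(n_j\nu_j^2+1)}$. By the choice of scales and the second fact:

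- the released points meet at most $r+1$ clusters;
- each cluster above level $j$ contains at most $r+1$ released points.

At this time at least $n_j-s$ points have been released. At most $n_j/3$ of them belong to lower levels, and at most $(r+1)^2$ are fillers or belong to higher levels. Since $s+(r+1)^2\le n_j/4$, at least $n_j/3$ belong to level $j$. They meet at least $k'/3$ of its clusters.

Releases are permanent, so at time $z+n_L$ the released points meet at least $Lk'/3$ clusters. Therefore $r+1\ge Lk'/3=\Omega(k\log Q)$. □
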